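# Rewarded for Correctness, Miscalibrated on Meaning: Tight Worst-Case Bounds for Unregularized Group RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base language models are often semantically calibrated, and models trained with reinforcement learning (RL) often are not. Nakkiran et al. (2025) propose a mechanism for the first observation, and their theory leaves open whether RL could be calibrated as well. We settle this for on-policy, unregularized policy-gradient rules that weight $G$ sampled responses by arbitrary functions of their binary correctness rewards. Suppose there are $K\ge3$ possible answers and the normalized advantages are at most $A\ge4$. Then the best achievable worst-case confidence-calibration error, at local optima of the population objective, is

$$\Theta\left(\min\left\{1,\ \frac{K}{G\cdot\min\{G,\ \log(1+A/G)\}}\right\}\right).$$

In particular, no such rule is calibrated on every task. A small error $\varepsilon$ takes $\Theta(K/\varepsilon)$ responses per question when $A$ is of order $G$, and $\Theta(\sqrt{K/\varepsilon})$ when $A$ is unrestricted. The lower bound rests on a robust counterpart of the uniqueness of the logarithmic score, which needs only approximate calibration of the top answer and no concavity.

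## 1 Introduction

One way to measure a language model's confidence is to ask it the same question many times and group the responses by meaning. The model is *semantically calibrated* if the frequency of its most common answer matches the chance that this answer is right.

Nakkiran et al. (2025) found that base models often have this property. They proved that it is equivalent to local optimality of the log loss under perturbations that reweight the top answer. They also found that many post-trained models are overconfident. Here their theory gives no conclusion: it does not predict calibration after RL, and they note that it does not rule it out.

One might therefore hope to extend their theorem to a well-designed RL algorithm. Different advantage functions optimize different objectives (Davis and Recht, 2025), and some of these approach the log-likelihood as the number of sampled responses grows (Tajwar et al., 2026). How well calibrated can the *best* advantage function be?

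**Summary of Contributions.** We study unregularized, on-policy rules whose advantages depend only on which responses were correct. All results concern the population objective.

- We prove a worst-case lower bound on calibration error for every such rule with $K\ge3$ possible answers. If the rule's objective is increasing, there is a task on which every global optimum obeys the bound.
- We construct rules that match it up to an absolute constant, simultaneously in the number of answers, the group size and the advantage size. Their guarantee uses the perturbations of Nakkiran et al. and one additional mixing perturbation.
- We show that stationary points of REINFORCE, GRPO and MaxRL are never underconfident, on any task.

To our knowledge, this is the first tight bound on calibration error that holds over all advantage functions. Appendix A compares it with earlier work.

**Organization.** Section 2 gives the definitions. Section 3 states the results and explains the mechanism. Section 4 applies them to familiar algorithms. Proofs are in Appendix C.

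## 2 Semantic Calibration and Correctness-Only RL

### 2.1 Notation and Setup

We follow the framework of Nakkiran et al. A *task* is a finitely supported distribution $\mathcal D$ over prompts and reference answers $(x,y)$, together with a collapsing function $B$. For each prompt, $B_x$ maps a finite set of responses onto the classes $[K]$. A *model* $p$ assigns a response distribution $p_x$ to each prompt. It induces the class distribution $\pi_x=B_x\sharp p_x\in\Delta_K$.

Let $k^\star$ be the most likely class under $\pi_x$, with ties going to the smallest index. We write

$$c=\pi_x[k^\star],\qquad Y=\mathbf 1\{B_x(y)=k^\star\},\qquad T=\pi_x[B_x(y)].$$

These are the confidence, the correctness of the top class, and the probability that one sampled response is correct.

**Definition 1 (Calibration error).** $\mathrm{CE}(p)=\mathbb E\,\big|\,\mathbb E[Y-c\mid c]\,\big|$.

Thus $\mathrm{CE}(p)=0$ is $B$-confidence-calibration. A *one-prompt task* is described by the law $\eta\in\Delta_K$ of the correct class, and there $\mathrm{CE}=|\eta_{k^\star}-\pi_{k^\star}|$.

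### 2.2 Advantage Rules

**Definition 2 (Rule).** A *rule with $G$ rollouts* is a function $a:\{0,1\}^G\to\mathbb R^G$. Given $(x,y)$, it samples $z_1,\dots,z_G$ independently from $p_x$, observes $r_i=\mathbf 1\{B_x(z_i)=B_x(y)\}$, and updates the model in the direction

$$\frac1G\sum_{i=1}^G a_i(r)\,\nabla\log p_x(z_i).$$

The following observation is due to Davis and Recht (2025), who state it for symmetric rules.

**Lemma 3 (Objective of a rule).** *The expected update is the gradient of $J(p)=\mathbb E[f(T)]$. Here $f$ is the polynomial of degree at most $G$ with $f(0)=0$ and*

$$f'(t)=\frac1G\sum_{i=1}^G\ \mathbb E_{r_{-i}\sim\mathrm{Ber}(t)^{G-1}}\big[a_i(1,r_{-i})-a_i(0,r_{-i})\big].\tag{1}$$

Multiplying a rule by a positive constant only changes the learning rate. We therefore measure advantages against the gain from raising the success probability from $1/4$ to $1/2$.

**Definition 4 (Size and worst-case error).** A rule has *size at most $A$* if $f(1/2)>f(1/4)$ and

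$$\max_{i,r}|a_i(r)|\le A\,\big(f(1/2)-f(1/4)\big).$$

The value $A=\infty$ allows every rule. A rule is *monotone* if $f$ is strictly increasing on $[0,1]$. Its *worst-case error* $\mathrm{Err}_K(a)$ is the supremum of $\mathrm{CE}(p)$ over all $K$-class tasks and all local maximizers $p$ of $J$ in the space of all models.

The function $h(t)=tf'(t)$ will be central. The table gives it for REINFORCE (Williams, 1992), GRPO with $G\ge2$ (Shao et al., 2024), and MaxRL (Tajwar et al., 2026). Here $\bar r$ is the mean reward, $0/0=0$, and $Z\sim\mathrm{Bin}(G-1,t)$.

| Rule | $a_i(r)$ | $h(t)$ | $f'$ lies in | Size at most |
|---|---|---|---|---|
| REINFORCE | $r_i$ | $t$ | $\{1\}$ | $4$ |
| GRPO | $(r_i-\bar r)/\sqrt{\bar r(1-\bar r)}$ | $\mathbb E\sqrt{Z/(G-Z)}$ | $[1,\sqrt G]$ | $4\sqrt G$ |
| MaxRL | $r_i/\bar r$ | $1-(1-t)^G$ | $[1,G]$ | $4G$ |

## 3 Theoretical Results

**Theorem 5 (Main).** *There is an absolute constant $C$ such that the following holds for all $K\ge3$, $G\ge1$ and $4\le A\le\infty$. Let*

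$$R=G\cdot\min\{G,\ \log(1+A/G)\}.$$

1. *Every rule with $G$ rollouts and size at most $A$ has $\mathrm{Err}_K\ge C^{-1}\min\{1,K/R\}$. If the rule is monotone, there is a one-prompt task on which every global maximizer of $J$ has at least this error.*
2. *Some monotone rule with $G$ rollouts and size at most $A$ has $\mathrm{Err}_K\le C\min\{1,K/R\}$.*

On the tasks in part 1, minimizing the log loss gives $\pi=\eta$, which is perfectly calibrated. The error is therefore caused by the RL objective, even with unlimited capacity and data.

### 3.1 Mechanism: Overview

We first give the intuition. Suppose one answer is correct with probability $1-s$, and $m$ other answers share the remaining probability equally. If $f$ is concave and its optimum is exactly calibrated, the first-order condition reads

$$h(1-s)=h(s/m).$$

Varying $s$ and $m$ suggests that error $\varepsilon$ requires $h$ to stay roughly constant down to $t\approx\varepsilon/K$. But $h(0)=0$, and a rule cannot make $h$ rise from zero on a scale shorter than $1/R$. Answers rarer than $1/R$ are neglected, and together they can carry probability of order $\min\{1,K/R\}$.

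This argument is not a proof. The objective need not be concave, so its maximizers can jump and can split probability unevenly among equally likely answers. Calibration also constrains only one coordinate of $\pi$, and only approximately, so it gives no direct pointwise control of $h$. The proof compares increments of $f$ over intervals instead. A maximum principle carries the comparison across scales while losing only a constant factor in total.

### 3.2 Calibration and Local Optimality under RL

For $\tau:[0,1]\to[-1,1]$, let $p^{\delta\tau}$ be the model obtained by multiplying the probability of each response in class $k^\star$ by $e^{\delta\tau(c)}$ and renormalizing. These are the perturbations $\mathcal W_B$ of Nakkiran et al.

Call $p$ *$\mathcal W_B$-stationary* if $\frac{d}{d\delta}J(p^{\delta\tau})=0$ at $\delta=0$ for every $\tau$. This holds at local maximizers of $J$, and whenever no perturbation in $\mathcal W_B$ increases $J$.

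**Proposition 6 (RL calibrates a reweighted task).** *A model is $\mathcal W_B$-stationary if and only if $\mathbb E[h(T)(Y-c)\mid c]=0$.*

The logarithm has $h\equiv1$, which corresponds to the equivalence of Nakkiran et al. Our construction makes $h$ close to $1$.

**Theorem 7 (Chebyshev rules).** *For positive integers $n,L$ with $nL\le G$, there is a monotone rule with $G$ rollouts and size at most $56\,nL\,6^{L-1}$ that has the following property on every task.*

*Let $\nu$ be a model whose class distributions are uniform on $[K]$. Suppose $p$ is $\mathcal W_B$-stationary and $\frac{d}{d\delta}J((1-\delta)p+\delta\nu)\le0$ at $\delta=0$. Then*

$$\mathrm{CE}(p)\le\frac{3K}{nL^2}.$$

The choice $(n,L)=(G,1)$ is MaxRL and gives $3K/G$. The choice $(1,G)$ gives $3K/G^2$.

### 3.3 Which Objectives Can Be Calibrated?

For $f$ increasing on $[0,1/2]$ with $f(0)=0$, define

$$\Gamma=\sup_{0<t\le1/2}\big(f(t)-f(t/2)\big),\qquad \Lambda=\sup_{0<t\le1/2}\frac{f(t)}t.$$

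The ratio $\Lambda/\Gamma$ measures the steepness of $f$ against its largest gain from a doubling. The next theorem is the main step, and it applies to objectives that are not polynomials.

**Theorem 8 (Calibrated objectives are steep).** *There are absolute constants $\varepsilon_0\in(0,0.01]$ and $C_0$ such that the following holds. Let $K\ge3$ and $0<\varepsilon\le\varepsilon_0$. Let $f:[0,1]\to\mathbb R$ be Lipschitz, with $f(0)=0$, and strictly increasing on $[0,1-\varepsilon]$.*

*Suppose that for every $\eta\in\Delta_K$, some global maximizer $\pi\in\Delta_K$ of $\sum_k\eta_kf(\pi_k)$ satisfies $|\eta_{k^\star}-\pi_{k^\star}|\le\varepsilon$. Then*

$$\frac\Lambda\Gamma\ge\frac{K}{C_0\,\varepsilon}.$$

**Lemma 9 (Rules have limited steepness).** *If a rule has $G$ rollouts and size at most $A$, and its objective is increasing on $[0,1/2]$, then $\Lambda\le1300\,R\,\Gamma$.*

## 4 Consequences: When Is RL Calibrated?

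**Consequence 1: The group size must grow with the number of answers.** For $K\ge3$ and sufficiently small $\varepsilon$, worst-case error $\varepsilon$ requires $G=\Omega(K/\varepsilon)$ among rules of size at most $4G$. MaxRL is optimal in this class up to a constant. Larger advantages can reduce the group size to $\Theta(\sqrt{K/\varepsilon})$ and no further. Reaching that limit requires advantages exponential in $G$.

**Consequence 2: Standard rules err toward overconfidence.** This is the typical direction of error that Nakkiran et al. observed after post-training.

**Corollary 10.** *For each rule in the table and every task, every $\mathcal W_B$-stationary model satisfies $\mathbb E[Y\mid c]\le c$. The inequality is strict wherever $\Pr[T<c\mid c]>0$.*

**Consequence 3: The worst-case error is large at ordinary group sizes.** For the standard rules, a direct calculation gives explicit constants.

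**Proposition 11.** *If $1\le f'\le Q$ on $[0,1]$, then $\mathrm{Err}_K\ge(K-1)/(K-1+Q)$.*

With $K=100$ and $G=16$, this is above $0.96$ for GRPO and above $0.86$ for MaxRL.

## 5 Conclusion

The link between local optimality and semantic calibration extends to unregularized, correctness-only RL only approximately. For $K\ge3$, the best possible worst-case error is $\Theta(\min\{1,K/R\})$. The obstruction comes from many individually unlikely answers, which is the situation that open-ended questions allow.

### 5.1 Limitations

**Algorithms.** We do not cover KL or entropy regularization, length normalization, off-policy clipping, learned critics, non-binary rewards, or preference methods such as DPO.

**Tasks and optima.** The lower bound is a worst-case statement about population optima. It does not describe early stopping or a particular benchmark. We report no experiments.

**Constants.** The absolute constant in the general lower bound is very poor, and we have not optimized it.

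## Appendix A Additional Related Works

**Proper scores.** With at least three outcomes, the logarithm is, up to affine changes, the only smooth proper score that depends just on the probability of the observed outcome (Shuford et al., 1966; Bernardo, 1979). Frongillo et al. (2022) show that a loss computed from a fixed number of model samples has polynomial expectation, which excludes the logarithm. Together these facts rule out exact recovery of the whole answer distribution by a rule. They give no rate, and they do not address the weaker requirement of confidence calibration. Theorem 8 and Lemma 9 address both points.

**Approximating the logarithm.** Davis and Recht (2025) and Tajwar et al. (2026) identify the truncated logarithm optimized by the rule $r_i/\bar r$. Mohri et al. (2026) study minimax polynomial approximation of a logarithmic reward, with gradient-weighted bias that scales as the inverse square of the group size. A bound on approximation bias does not by itself bound calibration error from below, because a rule need not approximate the logarithm. The use of Chebyshev polynomials to resolve rare events, at the cost of exponentially large coefficients, is familiar from support-size estimation (Wu and Yang, 2019). Theorem 7 borrows that idea.

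**Calibration and training.** Proposition 6 adapts the perturbation argument of Błasiok et al. (2023) and Nakkiran et al. (2025). Bereket and Leskovec (2025) show that GRPO makes explicitly predicted probabilities overconfident, which is a different notion of confidence. Fan (2026) argues that GRPO over-concentrates the answer distribution and proposes training it with a proper score. Yu et al. (2026) use agreement between rollouts as a calibration reward.

## Appendix B Extended Discussion and Remarks

**Remark 12 (Three answers are needed).** Take $K=G=2$ and $a_i=r_i(1-r_{3-i})$, so that $f'(t)=1-t$. The objective $\eta_1f(t)+\eta_2f(1-t)$ has derivative $\eta_1-t$. Its only local maximizer is $t=\eta_1$, so $\mathrm{Err}_2=0$.

**Remark 13 (Comparing responses removes the obstruction).** Suppose the advantages may also depend on whether two responses agree. With $G=2$ and $a_i=r_i-\mathbf 1\{B_x(z_1)=B_x(z_2)\}$, the objective becomes $\langle\eta,\pi\rangle-\frac12\|\pi\|^2$. Its only local maximizer is $\pi=\eta$, for every $K$. This is the two-sample Brier score (Frongillo et al., 2022). By Theorem 5, no fixed number of correctness bits can match this one comparison when $K\ge3$.

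**Remark 14 (Deterministic answers).** A one-prompt task also represents a pool of questions that each have one correct answer, but which the model cannot tell apart. If the model must use the same $\pi$ throughout the pool, and $\eta$ gives the frequencies of the correct classes, then $J$ and $\mathrm{CE}$ are unchanged.

## Appendix C Theory

### C.1 Quick Reference

Section C.2 proves Lemma 3, the table entries, Proposition 6, Corollary 10 and Proposition 11. Sections C.3, C.4 and C.5 prove Theorem 7, Theorem 8 and Lemma 9. Section C.6 deduces Theorem 5.

We use two standard facts.

- A finite convex function on $\mathbb R$ is, up to a constant, the integral of any selection of its subgradients. Every such selection is nondecreasing.
- **Markov's inequality** (Borwein and Erdélyi, 1995). If $P$ is a real polynomial of degree at most $d$, then $\max_{[0,\lambda]}|P'|\le(2d^2/\lambda)\max_{[0,\lambda]}|P|$.

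### C.2 Objectives and Stationary Points

**Proof of Lemma 3.** Fix $(x,y)$ and condition on $r_{-i}$. Summing separately over correct and incorrect values of $z_i$ gives

$$\mathbb E[a_i(r)\nabla\log p_x(z_i)\mid r_{-i}]=a_i(1,r_{-i})\nabla T+a_i(0,r_{-i})\nabla(1-T).$$

Average over $r_{-i}$, $i$ and $(x,y)$. ∎

**The table.** For $0<t<1$, equation (1) is equivalent to

$$f'(t)=\frac{\mathbb E\big[\sum_ia_i(r)(r_i-t)\big]}{G\,t(1-t)},\qquad r\sim\mathrm{Ber}(t)^G.$$

If $a_i=0$ whenever $r_i=0$, this becomes

$$h(t)=\frac1G\,\mathbb E\sum_ia_i(r).\tag{2}$$

This gives $h$ for REINFORCE and MaxRL. For MaxRL it also gives $f'(t)=\sum_{j=0}^{G-1}(1-t)^j\in[1,G]$.

For GRPO, $f'(t)=\mathbb E\sqrt{\bar r(1-\bar r)}\,/\,(t(1-t))$. Absorbing the denominators into the binomial probabilities gives the stated $h$, and also

$$f'(t)=\mathbb E\,\frac{G-1}{\sqrt{Z'(G-Z')}}\in[1,\sqrt G],\qquad Z'\sim1+\mathrm{Bin}(G-2,t).$$

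In all three cases $f(1/2)-f(1/4)\ge1/4$. The largest advantages are $1$, $\sqrt{G-1}$ and $G$, which gives the sizes.

**Proof of Proposition 6.** Under $p^{\delta\tau}$, the correct class has probability

$$\frac{Te^{\delta\tau(c)Y}}{1-c+ce^{\delta\tau(c)}}.$$

Its derivative at $\delta=0$ is $T\tau(c)(Y-c)$. Hence the derivative of $J$ is $\mathbb E[\tau(c)h(T)(Y-c)]$. This vanishes for all $\tau$ exactly when the stated conditional expectation vanishes. ∎

**Proof of Corollary 10.** In each case $h$ is strictly increasing with $h(0)=0$. We always have $T\le c$, with equality when $Y=1$. Therefore $(h(T)-h(c))(Y-c)\ge0$, with strict inequality when $T<c$. By Proposition 6,

$$0=\mathbb E[h(T)(Y-c)\mid c]\ \ge\ h(c)\,\mathbb E[Y-c\mid c].$$

The inequality is strict if $\Pr[T<c\mid c]>0$. Divide by $h(c)>0$. ∎

**Proof of Proposition 11.** Take $\eta$ proportional to $(Q',1,\dots,1)$ with $Q'>Q$, and start from $\pi=(1,0,\dots,0)$. Before normalizing $\eta$, moving mass $S>0$ out of class 1 loses at least $Q'S$ and gains at most $QS$. So this $\pi$ is the unique global maximizer. Its error is $(K-1)/(K-1+Q')$. Let $Q'\downarrow Q$. ∎

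### C.3 Proof of Theorem 7

**The polynomial.** Let $U_{L-1}$ be the Chebyshev polynomial of the second kind, so that $U_{L-1}(\cos\theta)=\sin L\theta/\sin\theta$. Define

$$\psi(v)=\frac{(1-v)\,U_{L-1}(\sqrt{1-v})^2}{L^2}=\sum_{j=0}^L\psi_jv^j.$$

This is a polynomial because $U_{L-1}^2$ is even, and $\psi_0=1$. All its roots lie in $(0,1]$, so its coefficients alternate in sign. Moreover,

$$U_{L-1}(\sqrt2)=\sum_{j=0}^{L-1}(1+\sqrt2)^{L-1-2j}\le L(1+\sqrt2)^{L-1}.$$

It follows that

$$\sum_j|\psi_j|=\psi(-1)\le2\cdot6^{L-1}.\tag{3}$$

Let $v=1-(1-t)^n=\sin^2\theta$ with $0<\theta<\pi/2$, and put $X=L\tan\theta$. Then $\psi(v)=\sin^2(L\theta)/X^2$. We claim that $\psi(v)\le1/(1+X^2/3)$.

- If $X\le\pi/2$, then $L\theta\le X$ gives $\psi(v)\le(\sin X/X)^2\le e^{-X^2/3}$, by the product formula for the sine.
- If $X>\pi/2$, then $\psi(v)\le X^{-2}$ and $X^2\ge1+X^2/3$.

This proves the claim. Since $\tan^2\theta=(1-t)^{-n}-1\ge nt$, we obtain

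$$0\le\psi(v)\le\frac1{1+nL^2t/3}.\tag{4}$$

By continuity, (4) holds for all $t\in[0,1]$.

**The rule.** Form $q=\lfloor G/(nL)\rfloor$ disjoint teams of rollouts, each consisting of $L$ blocks of $n$. Within a team, let $I_j$ indicate that block $j$ contains a correct response, and set

$$H=-\sum_{j=1}^L\psi_j\,I_1\cdots I_j.$$

The $I_j$ are independent with mean $v$, so $\mathbb EH=1-\psi(v)$. Also $H=0$ if the team has no correct response.

Divide a total advantage of $GH/q$ equally among the team's correct responses. Give all incorrect or unused rollouts advantage zero. By (2), $h(t)=1-\psi(v)$. Then (4) gives

$$0\le1-h(t)\le\frac{3f'(t)}{nL^2},\qquad f'(t)\ge\frac1{3+t}.\tag{5}$$

So the rule is monotone and $f(1/2)-f(1/4)\ge1/14$. By (3) and $G/q\le2nL$, every advantage has absolute value at most $4nL6^{L-1}$. This proves the size bound.

**Calibration.** The mixing condition says that $\mathbb E[f'(T)(1/K-T)]\le0$. Hence $\mathbb Ef'(T)\le K\,\mathbb Eh(T)\le K$. By Proposition 6 and (5),

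$$\mathrm{CE}(p)=\mathbb E\,\big|\mathbb E[(1-h(T))(Y-c)\mid c]\big|\le\mathbb E[1-h(T)]\le\frac{3\,\mathbb Ef'(T)}{nL^2}\le\frac{3K}{nL^2}.\qquad∎$$

### C.4 Proof of Theorem 8

Assume the hypotheses, with $\varepsilon\le0.01$. We fix $\varepsilon_0$ at the end. For $1\le m\le K-1$ and $S\in[0,1]$, define

$$\varphi_m(S)=\max\Big\{\frac1m\sum_{k=1}^mf(t_k):\ t_k\ge0,\ \sum_kt_k=S\Big\},\qquad u(S)=-f(1-S).$$

Then $\varphi_1=f$. Each $\varphi_m$ is nonnegative and nondecreasing on $[0,1-\varepsilon]$, and $u$ is increasing on $[\varepsilon,1]$.

The first lemma shows that calibration forces all the $\varphi_m$ to have nearly the same increments. Its proof uses the convex representation familiar from proper scoring rules (Savage, 1971).

**Lemma 15 (Comparison).** *For $m,m'\in[K-1]$ and $8\varepsilon\le\alpha\le\beta\le0.45$,*

$$\varphi_m(\beta)-\varphi_m(\alpha)\le\Big(1+\frac{6\varepsilon}\alpha\Big)\big(\varphi_{m'}(\beta+4\varepsilon)-\varphi_{m'}(\alpha-4\varepsilon)\big).$$

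*Proof.* For $0<s<1/2$, let $\eta=(1-s,s/m,\dots,s/m,0,\dots,0)$. Choose a global maximizer $\pi$ with error at most $\varepsilon$.

Its top class is 1. Otherwise $\pi_1<\pi_{k^\star}\le1/2+\varepsilon$, and swapping these two coordinates would strictly increase the objective. Therefore $S_m(s):=1-\pi_1$ satisfies

$$|S_m(s)-s|\le\varepsilon.\tag{6}$$

By monotonicity of $\varphi_m$, the value of $\pi$ is at most $(1-s)f(1-S)+s\varphi_m(S)$ at $S=S_m(s)$. For every $S\in[0,1]$, that expression is the value of some feasible vector. Hence $S_m(s)$ maximizes

$$\varphi_m(S)-\rho(s)u(S),\qquad\text{where }\rho(s)=\frac{1-s}s.$$

Write $\Phi_m(s)=\varphi_m(S_m(s))$ and $V_m(s)=u(S_m(s))$. The function $W(\rho)=\max_S[\varphi_m(S)-\rho u(S)]$ is convex, and $-V_m(s)$ is a subgradient at $\rho(s)$. So $V_m$ is nondecreasing, and for $s_0\le s_1$,

$$W(\rho(s_1))-W(\rho(s_0))=\int_{s_0}^{s_1}\frac{V_m(s)}{s^2}\,ds.$$

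Substituting $\Phi_m(s)=W(\rho(s))+\rho(s)V_m(s)$ gives

$$\Phi_m(s_1)-\Phi_m(s_0)=\rho(s_1)\big(V_m(s_1)-V_m(s_0)\big)+\int_{s_0}^{s_1}\frac{V_m(s)-V_m(s_0)}{s^2}\,ds.\tag{7}$$

Take $s_0=\alpha-\varepsilon$ and $s_1=\beta+\varepsilon$, so that $s_0-3\varepsilon\ge\varepsilon$ and $s_1+2\varepsilon<1/2$. By (6) and monotonicity of $u$, every $s\in[s_0,s_1]$ satisfies

$$V_m(s)-V_m(s_0)\le V_{m'}(s+2\varepsilon)-V_{m'}(s_0-2\varepsilon).$$

With $\kappa=(1+2\varepsilon/s_0)^2$, we also have $s^{-2}\le\kappa(s+2\varepsilon)^{-2}$ and

$$\frac{\rho(s_1)}{\rho(s_1+2\varepsilon)}=\Big(1+\frac{2\varepsilon}{s_1}\Big)\Big(1+\frac{2\varepsilon}{1-s_1-2\varepsilon}\Big)\le\kappa.$$

Insert these bounds into (7) and shift the integration variable by $2\varepsilon$. Since $V_{m'}$ is nondecreasing, extending the integral down to $s_0-2\varepsilon$ can only increase it. Applying (7) for $m'$ then yields

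$$\Phi_m(s_1)-\Phi_m(s_0)\le\kappa\big(\Phi_{m'}(s_1+2\varepsilon)-\Phi_{m'}(s_0-2\varepsilon)\big).$$

By (6), the left side is at least $\varphi_m(\beta)-\varphi_m(\alpha)$. The bracket on the right is at most $\varphi_{m'}(\beta+4\varepsilon)-\varphi_{m'}(\alpha-4\varepsilon)$. Finally, $\alpha\ge8\varepsilon$ gives $\kappa\le1+6\varepsilon/\alpha$. ∎

The second lemma finds an increment comparable to $\Gamma$ at scale $O(\varepsilon)$.

**Lemma 16 (Maximum principle).** *There are absolute constants $C_1,C_2\ge1$, a number $M>0$, and points $0<\alpha<\beta\le0.45$ such that:*

1. *$f(t')-f(t)\le C_1Mt'/t$ for all $0<t\le t'\le1/2$. In particular, $\Gamma\le2C_1M$.*
2. *$f(\beta)-f(\alpha)\ge M$ and $\beta\le C_2\alpha$.*
3. *$\alpha<1500\varepsilon$.*

*Proof.* Put $\sigma=1500\varepsilon$ and define

$$\omega(t)=1+\frac t{t+\sigma},\qquad D(t,t')=\frac{t'}t\,\omega(t)\,e^{50t'},\qquad M=\max_{0<t\le t'\le1/2}\frac{f(t')-f(t)}{D(t,t')}.$$

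The function $\omega$ is increasing and concave, with values in $[1,2]$. The ratio defining $M$ is at most $t$ times the Lipschitz constant of $f$. So the maximum is attained at some pair $(\alpha,\beta)$, and it is positive.

Part 1 holds with $C_1=2e^{25}$. Covering $[\alpha,\beta]$ by dyadic intervals gives

$$M\,\frac\beta\alpha\le f(\beta)-f(\alpha)\le2C_1M\Big(1+\log_2\frac\beta\alpha\Big).$$

This bounds $\beta/\alpha$ by an absolute constant and proves part 2.

*Next we show that $\beta\le0.45$.* For $\eta=(0.4,0.3,0.3,0,\dots,0)$, some global maximizer has every coordinate at most $0.41$. Comparing it with $(\frac12,\frac14,\frac14,0,\dots,0)$ gives

$$0.4f(1/2)+0.6f(1/4)\le f(0.41).$$

Since $\alpha/2\le1/4$, it follows that

$$f(\beta)-f(\alpha)\le f(1/2)-f(\alpha/2)\le2.5\big(f(0.41)-f(\alpha/2)\big)\le2.5\,M\,D(\alpha/2,0.41).$$

If $\beta>0.45$, the last expression is at most $5e^{-2}MD(\alpha,\beta)<MD(\alpha,\beta)$. This contradicts the choice of $(\alpha,\beta)$.

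*It remains to prove part 3.* Suppose $\alpha\ge\sigma$. Put

$$\delta=\frac\varepsilon\alpha,\qquad\alpha'=\alpha-4\varepsilon,\qquad\beta'=\beta+4\varepsilon,\qquad\theta=\frac{\alpha'}{\beta'}.$$

Let $(t_1,t_2)$ attain $\varphi_2(\beta')$. Then $(\theta t_1,\theta t_2)$ is feasible for $\varphi_2(\alpha')$. The definition of $M$ and the concavity of $\omega$ give

$$\varphi_2(\beta')-\varphi_2(\alpha')\le\frac12\sum_{k=1}^2\big(f(t_k)-f(\theta t_k)\big)\le\frac M\theta\,e^{50\beta'}\,\omega(\alpha/2).$$

A term with $t_k=0$ is zero, so it also obeys the bound used here.

Now apply Lemma 15 with $m=1$ and $m'=2$, which is allowed because $K\ge3$. Dividing by $f(\beta)-f(\alpha)=MD(\alpha,\beta)$ gives

$$1\le(1+6\delta)\,\frac{1+4\delta}{1-4\delta}\,e^{200\varepsilon}\,\frac{\omega(\alpha/2)}{\omega(\alpha)}\le e^{115\delta}\,\frac{\omega(\alpha/2)}{\omega(\alpha)},$$

where we used $\varepsilon\le\delta/2$ and $\delta\le1/1500$. On the other hand,

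$$\omega(\alpha)-\omega(\alpha/2)=\frac{\alpha\sigma}{(\alpha+\sigma)(\alpha+2\sigma)}\ge\frac\sigma{6\alpha}=250\delta.$$

Since $\omega\le2$, this implies $\omega(\alpha/2)/\omega(\alpha)\le e^{-125\delta}$, a contradiction. ∎

**Completing the proof of Theorem 8.** Take $M,\alpha,\beta$ from Lemma 16, and set

$$m=\Big\lceil\frac{16C_1\varepsilon}\alpha\Big\rceil,\qquad C_3=C_2(16C_1+1500),\qquad\varepsilon_0=\frac{0.45}{C_3}.$$

*Case 1: $m>K-1$.* Then $\alpha<16C_1\varepsilon/(K-1)$, so

$$M\le f(\beta)\le\Lambda\beta\le\frac{C_3\Lambda\varepsilon}{K-1}.$$

*Case 2: $m\le K-1$.* By part 1 and monotonicity, $f(t)\le f(\alpha)+C_1Mt/\alpha$ on $[0,1/2]$. Therefore

$$\varphi_m(8\varepsilon)\le f(\alpha)+\frac{8C_1M\varepsilon}{m\alpha}\le f(\alpha)+\frac M2.$$

Parts 2 and 3 give $8\varepsilon\le m\beta\le C_3\varepsilon\le0.45$. Splitting $m\beta$ equally shows that $\varphi_m(m\beta)\ge f(\beta)\ge f(\alpha)+M$. Apply Lemma 15 on $[8\varepsilon,m\beta]$ with $m'=K-1$:

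$$\frac M2\le\varphi_m(m\beta)-\varphi_m(8\varepsilon)\le2\,\varphi_{K-1}\big((C_3+4)\varepsilon\big)\le\frac{2(C_3+4)\Lambda\varepsilon}{K-1}.$$

The last step uses $(C_3+4)\varepsilon\le1/2$ and $f(t)\le\Lambda t$.

In both cases, $\Gamma\le2C_1M\le8C_1(C_3+4)\Lambda\varepsilon/(K-1)$. Since $K-1\ge2K/3$, the theorem holds with $C_0=12C_1(C_3+4)$. ∎

### C.5 Proof of Lemma 9

Let $g(t)=f(t)-f(t/2)$. This polynomial has degree at most $G$, vanishes at $0$, and takes values in $[0,\Gamma]$ on $[0,1/2]$. Since $f(t)=\sum_{j\ge0}g(2^{-j}t)$, any bound $g(t)\le bt$ on $[0,1/2]$ implies $\Lambda\le2b$.

Markov's inequality gives $g(t)\le4G^2\Gamma t$, and so

$$\Lambda\le8G^2\Gamma.\tag{8}$$

This covers $A=\infty$. For finite $A$, every advantage has absolute value at most $A\Gamma$. Expanding (1) shows that for every complex $z$,

$$|f'(z)|\le2A\Gamma\,(|z|+|1-z|)^{G-1}.\tag{9}$$

If $A\le G$, then (9) on $[0,1]$ gives $\Lambda\le2A\Gamma\le3R\Gamma$, because $\log(1+A/G)\ge(A/G)\log2$.

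Now let $A>G$, and put $\ell=\log(1+A/G)$ and $L=\lceil\ell\rceil\le2\ell$. If $L>G/2$, then $R\ge G^2/4$ and (8) suffices.

Otherwise, put $\lambda=L/G\le1/2$. On the disk $|z|\le2\lambda$, inequality (9) gives

$$|g(z)|\le2\lambda A\Gamma e^{4L}=2L\,\frac AG\,e^{4L}\,\Gamma\le e^{6L}\Gamma.$$

By Cauchy's estimate, the coefficient of $t^j$ in $g$ has absolute value at most $e^{6L}\Gamma(2\lambda)^{-j}$. Let $P$ consist of the terms of $g$ of degree at most $9L$. For $0\le t\le\lambda$,

$$|g(t)-P(t)|\le e^{6L}\,2^{-9L}\,\Gamma\,\frac t\lambda\le\Gamma\,\frac t\lambda.$$

Thus $|P|\le2\Gamma$ on $[0,\lambda]$, and $P(0)=0$. Markov's inequality gives $P(t)\le324\,GL\,\Gamma t$ on this interval, so $g(t)\le325\,GL\,\Gamma t$ there. The same bound holds on $[\lambda,1/2]$, where $g(t)\le\Gamma\le\Gamma t/\lambda$. Hence $\Lambda\le650\,GL\,\Gamma\le1300\,R\,\Gamma$. ∎

### C.6 Proof of Theorem 5

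**Lower bound.** Let $\varepsilon=\min\{\varepsilon_0,\ K/(2600\,C_0R)\}$.

First suppose that $f$ is strictly increasing on $[0,1-\varepsilon]$, as it is for every monotone rule. If every $\eta$ had a global maximizer with error at most $\varepsilon$, Theorem 8 would give $\Lambda/\Gamma\ge2600R$. This contradicts Lemma 9. So on some one-prompt task, every global maximizer has error greater than $\varepsilon$.

Otherwise, since $f$ is a polynomial, either $f$ is constant or $f'(t)<0$ for some $t\in(0,1-\varepsilon)$. In the first case put $t_0=0$. In the second, let $t_0$ maximize $f$ on $[0,t]$, so that $t_0<t$. In both cases $t_0<1-\varepsilon$ is a local maximizer of $f$ on $[0,1]$.

For $\eta=(1,0,\dots,0)$, any model with $\pi=(t_0,1-t_0,0,\dots,0)$ is then a local maximizer of $J$. Whichever of the first two classes is on top, its error is $1-t_0>\varepsilon$.

**Upper bound.** If $A<56$, then $R\le A<56$. REINFORCE has size $4$ and error at most $1$, which suffices.

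For $A\ge56$, choose the parameters in Theorem 7 as follows.

- If $A\le56G$, take $L=1$ and $n=\lfloor A/56\rfloor$. Then $nL^2\ge A/112\ge R/112$.
- If $A>56G$, take $L=\min\{G,\ 1+\lfloor\log_6(A/(56G))\rfloor\}$, with $L=G$ when $A=\infty$, and take $n=\lfloor G/L\rfloor$. Then $nL^2\ge GL/2=\Omega(R)$.

In both cases $nL\le G$ and the size is at most $A$. Every local maximizer of $J$ satisfies both hypotheses of Theorem 7. Hence

$$\mathrm{Err}_K\le\min\Big\{1,\ \frac{3K}{nL^2}\Big\}=O\big(\min\{1,K/R\}\big).\qquad∎$$
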